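\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
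\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Problem-Dependent Dynamic Regret without a Meta-Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{dynamic regret} of online convex optimization with smooth
losses. \citet{sword} showed that a bound of
$\cO(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)})$ is attainable against every
comparator sequence, where $V_T$ is the gradient variation and $P_T,F_T$ are the
path-length and the total loss of the comparators. Existing proofs run gradient
descent with many step sizes in parallel and aggregate the copies by a
meta-algorithm, which needs its own analysis and its own tuning. We give a short,
self-contained proof whose only online learner is optimistic gradient descent with
a \emph{constant} step size. The copies are connected in series, and each is
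initialized to pass its input on unchanged, so that the cost of combining them is
a geometric series. The resulting algorithm queries one gradient per round, and
its bound has no $\log\log T$ factor.
\end{abstract}

\section{Introduction}
Online convex optimization models a learner who must act before seeing the data.
In round $t=1,\dots,T$, the learner commits to a point $\bx_t$ of a closed convex
set $\cX\subseteq\R^d$ and then pays $f_t(\bx_t)$, where the convex function $f_t$
is chosen by the environment. If the environment drifts, no single point is a good
benchmark, and one uses the \emph{dynamic regret}~\citep{zinkevich}
\[
  R_T=\sum_{t=1}^T f_t(\bx_t)-\sum_{t=1}^T f_t(\bu_t)
\]
against arbitrary comparators $\bu_1,\dots,\bu_T\in\cX$, which are never revealed.
Its minimax order is $\sqrt{T(1+P_T)}$~\citep{ader}, where
$P_T=\sum_{t=2}^T\norm{\bu_t-\bu_{t-1}}$ and $\norm{\cdot}$ is the Euclidean norm.

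For smooth losses, the horizon can be traded for either of the quantities
\[
  V_T=\sum_{t=2}^T\sup_{\bx\in\cX}\norm{\nabla f_t(\bx)-\nabla f_{t-1}(\bx)}^2,
  \qquad F_T=\sum_{t=1}^T f_t(\bu_t).
\]
Indeed, the main theorem of \citet[Theorem~7]{sword} provides one algorithm such
that, for all comparator sequences,
\begin{equation}\label{eq:goal}
  R_T\le\cO\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big),
\end{equation}
where $\log\log T$ factors count as constants. Its proof has since been
streamlined by \citet{swordpp} and by \citet{yuzhao}. All three arguments rest on
an optimistic Hedge meta-algorithm whose learning rate is tuned to the data. This
leads us to ask \emph{whether~\eqref{eq:goal} already follows from the analysis of
gradient descent with a constant step size.}

\paragraph{Our results.}
We show that it does. Theorem~\ref{thm:main} establishes~\eqref{eq:goal} under the
assumptions of \citet{sword}, with explicit constants and no $\log\log T$ factor.
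It contains their separate gradient-variation and small-loss bounds (their
Theorems~3 and~5). The simplification comes from changing the algorithm: we attain
their guarantee by Algorithm~\ref{alg:cascade} and do not reanalyze their method.
The complete proof is in Appendices~\ref{app:cascade} and~\ref{app:main}, and it
invokes no regret bound from the literature.

\paragraph{Technical contributions.}
A proof of~\eqref{eq:goal} has to overcome two obstacles.
\begin{itemize}
\item \emph{The right step size $\eta$ is unknown.} The regret of gradient descent
has one term proportional to $1/\eta$ and one proportional to $\eta$, and the
former vanishes when the comparator is the starting point. We form a chain of
learners with step sizes $\eta_1,\eta_1/2,\eta_1/4,\dots$, in which the starting
point of each learner means ``copy the previous one''. The learners after the
$k$-th then cost only $\sum_{i>k}\eta_i\le\eta_k$ times the usual factor. The chain
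thus matches every step size at once, and no meta-algorithm is needed.
\item \emph{The decisions must move slowly for $V_T$ to appear.} Comparing the end
of the chain with its first learner involves the regret of \emph{every} learner.
The negative terms in these regrets therefore control the movement of the whole
chain, and no correction of the losses or gradients is needed.
\end{itemize}

\section{Related Work}
We recall the earlier proofs of~\eqref{eq:goal} and the origins of the ideas that
we borrow.

\subsection{Static Regret}
For a fixed comparator, \citet{srebro} derived small-loss bounds from the
self-bounding property of smooth functions, and \citet{chiang} obtained
gradient-variation bounds. The latter method was developed into optimistic online
learning by \citet{rakhlin}, and \citet{syrgkanis} exploited its negative movement
term in games. Two more devices that we use also come from learning in games:
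deducing slow movement from non-negative regret~\citep{anagnostides}, and lifting
the domain to a truncated cone over it~\citep{farina}. That regret to one
designated expert can be made very small goes back to \citet{evendar} and
\citet{kapralov}.

\subsection{Dynamic Regret}
\citet{zinkevich} bounded the dynamic regret of online gradient descent (OGD) in
terms of $P_T$. \citet{ader} reached the optimal rate by running Hedge over a
geometric grid of step sizes.

\paragraph{Problem-dependent bounds.}
\citet{sword} aggregate two pools of experts by optimistic Hedge, and learn its
hint by a further Hedge algorithm. \citet{swordpp} need one pool and one gradient
per round, at the price of correction terms in the meta-algorithm. From them we
take the observation that using the previous gradient as the hint serves both
$V_T$ and $F_T$. Two recent reductions turn an optimistic dynamic regret bound into
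a gradient-variation bound. That of \citet{unconstrained}, following \citet{yan},
also yields $F_T$, but needs smoothness beyond $\cX$ even for $V_T$. That of
\citet{yuzhao} adds $L(\bx_t-\bx_{t-1})$ to the gradient, where $L$ is the
smoothness constant, and is the simplest route we know under smoothness on $\cX$
alone. Both reductions take adaptation to the unknown $P_T$ as an input;
\citet{yuzhao} obtain it from the two-layer ensemble of
\citet[Theorem~9]{swordpp}. Table~\ref{tab:compare} lists what the complete
arguments require.

\begin{table}[t]
\centering\small
\caption{Ingredients of the proofs, including those of the results they invoke.}
\label{tab:compare}
\vspace{2mm}
\begin{tabular}{lp{5.1cm}lp{3.1cm}}
\toprule
Proof & Learners analyzed & Tuned to the data & Extra device for $V_T$\\
\midrule
\citet{sword} & OGD, extra-gradient, optimistic Hedge, Hedge over hints
  & meta learning rate & auxiliary gradients\\
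\citet{swordpp} & optimistic OGD and Hedge & meta learning rate & correction terms\\
\citet{yuzhao} & optimistic OGD and Hedge & meta learning rate & corrected gradients\\
This paper & optimistic OGD & nothing & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Recursive combinations.}
The construction closest to ours is that of \citet{cutkosky}, in the form given by
\citet{tracking}: each level rescales the previous prediction and adds a learned
vector to it. Our recursion and its linear losses are theirs. They use
comparator-adaptive learners on a hierarchy of time intervals, and obtain strongly
adaptive regret up to logarithmic factors. Recursive mixtures have also been used
to avoid logarithmic or doubly logarithmic overheads in other
problems~\citep{pasteris,sakaue}. What we add is that constant-step gradient
descent suffices at every level once the step sizes decrease along the chain, and
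that the chain is then stable by itself.

\section{Competing with All Step Sizes}
This section states the assumptions, describes a single layer and then the cascade
of layers, and gives the guarantee of the cascade. Proofs are in
Appendix~\ref{app:cascade}.

\subsection{Assumptions}
The functions $f_t$ are convex and differentiable on $\cX$. As in \citet{sword},
the learner knows $T$ and the positive constants $G,D,L$ below.

\begin{assumption}\label{as:G}
$\norm{\nabla f_t(\bx)}\le G$ for every $t$ and every $\bx\in\cX$.
\end{assumption}
\begin{assumption}\label{as:D}
$\zero\in\cX$, and $\norm{\bx-\by}\le D$ for all $\bx,\by\in\cX$.
\end{assumption}
\begin{assumption}\label{as:L}
$\norm{\nabla f_t(\bx)-\nabla f_t(\by)}\le L\norm{\bx-\by}$ for every $t$ and all
$\bx,\by\in\cX$.
\end{assumption}
\begin{assumption}\label{as:pos}
Every $f_t$ is non-negative, and remains non-negative and $L$-smooth on $\R^d$.
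\end{assumption}

Assumption~\ref{as:pos} concerns only $F_T$. It gives
$0\le f_t(\bx-\nabla f_t(\bx)/L)\le f_t(\bx)-\norm{\nabla f_t(\bx)}^2/(2L)$, and we
use nothing but the weaker consequence
\begin{equation}\label{eq:self}
  \norm{\nabla f_t(\bx)}^2\le 4Lf_t(\bx)\qquad\text{for all }\bx\in\cX .
\end{equation}
This is exactly the inequality that \citet{sword} draw from their non-negativity
assumption, which they also impose outside $\cX$. Our result therefore holds under
any reading of that assumption that supports their proof.\footnote{They leave
smoothness outside $\cX$ implicit, but a dimension-free small-loss bound cannot
simply drop it. Take $r=T^{-1/2}$, $\cX=[-r,r]^T$ and
$f_t(\bx)=|r+1/T+\sigma_t x^{(t)}|$, with independent uniform signs $\sigma_t$.
These functions are non-negative everywhere and affine on $\cX$. The fixed
comparator $-r(\sigma_1,\dots,\sigma_T)$ has $F_T=1$, while every learner has
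expected loss $\sqrt T+1$.}

\subsection{Layer-Algorithm}
Each layer runs optimistic OGD~\citep{chiang,rakhlin} on a closed convex set
$\cK\ni\zero$. It sees a hint $\bh_t$, outputs $\bw_t$, and then sees a loss vector
$\bl_t$:
\begin{equation}\label{eq:oogd}
  \wh_1=\zero,\qquad
  \bw_t=\Pi_\cK[\wh_t-\eta\bh_t],\qquad
  \wh_{t+1}=\Pi_\cK[\wh_t-\eta\bl_t].
\end{equation}
Here $\Pi_\cK$ is the Euclidean projection. The following bound is standard
(compare \citealp[Theorem~1]{swordpp}), and we include its proof.

\begin{theorem}\label{thm:layer}
Let $\cK$ have diameter at most $\Delta$. For every $\eta>0$ and all
$\bc_1,\dots,\bc_T\in\cK$, the update~\eqref{eq:oogd} satisfies
\[
  \sum_{t=1}^T\inner{\bl_t}{\bw_t-\bc_t}
  \le\frac{\norm{\bc_1}^2}{2\eta}
  +\frac{\Delta}{\eta}\sum_{t=2}^T\norm{\bc_t-\bc_{t-1}}
  +\eta\sum_{t=1}^T\norm{\bl_t-\bh_t}^2
  -\frac1{6\eta}\sum_{t=2}^T\norm{\bw_t-\bw_{t-1}}^2 .
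\]
\end{theorem}

Note that the first two terms on the right vanish when $\bc_t\equiv\zero$.

\subsection{Cascade}
A layer receives a point $\by\in\cX$ and moves it a fraction $a\in[0,1]$ of the way
to a target $\bz\in\cX$. We encode this choice by the point $a(\bz,D)$ of
\[
  \cK=\{a(\bz,D): a\in[0,1],\ \bz\in\cX\}\subseteq\R^{d+1}.
\]
This truncated cone is the convex hull of $\zero$ and $\cX\times\{D\}$, so it is
compact with diameter at most $\sqrt2D$. The encoding makes the displacement
linear: the $d\times(d+1)$ matrix $B(\by)=[\,I_d,\,-\by/D\,]$ satisfies
\begin{equation}\label{eq:layer}
  \by+B(\by)\bw=(1-a)\by+a\bz\in\cX\qquad\text{for }\bw=a(\bz,D)\in\cK .
\end{equation}
Its operator norm is $\sqrt{1+\norm{\by}^2/D^2}\le\sqrt2$. The choice $\bw=\zero$
copies the input, whereas $\bw=(\bu,D)$ overwrites it with $\bu$.
Algorithm~\ref{alg:cascade} composes $N$ such layers.

\begin{algorithm}[h]
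\caption{Gradient-descent cascade}
\label{alg:cascade}
\begin{algorithmic}[1]
\REQUIRE number of layers $N$; step sizes $\eta_i=2^{1-i}\eta_1$ for $i=1,\dots,N$
\STATE Set $\bg_0=\zero$, $\wh_{1,i}=\zero$ for all $i$, and $\bx_{t,0}=\zero$ for all $t$
\FOR{$t=1$ \textbf{to} $T$}
  \FOR{$i=1$ \textbf{to} $N$}
    \STATE $B_{t,i}=B(\bx_{t,i-1})$, \quad
      $\bw_{t,i}=\Pi_\cK[\wh_{t,i}-\eta_iB_{t,i}^\top\bg_{t-1}]$, \quad
      $\bx_{t,i}=\bx_{t,i-1}+B_{t,i}\bw_{t,i}$
  \ENDFOR
  \STATE Play $\bx_t=\bx_{t,N}$ and observe $\bg_t=\nabla f_t(\bx_t)$
  \STATE $\wh_{t+1,i}=\Pi_\cK[\wh_{t,i}-\eta_iB_{t,i}^\top\bg_t]$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Projecting $(\bv,s)$ onto $\cK$ amounts to minimizing the one-dimensional convex
function $\operatorname{dist}(\bv,a\cX)^2+(s-aD)^2$ over $a\in[0,1]$. A variant
that projects only onto $\cX$ and onto an interval has the same guarantees; see
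Appendix~\ref{app:variant}.
\end{remark}

\subsection{Regret Guarantees}
Define
\[
  Q_T=D^2+2DP_T,\qquad
  A_T=\sum_{t=1}^T\norm{\bg_t-\bg_{t-1}}^2,\qquad
  S_T=\sum_{t=2}^T\norm{\bx_t-\bx_{t-1}}^2 .
\]
Up to constants, the cascade obeys the bound of optimistic OGD for all of its step
sizes simultaneously, and it keeps the negative term for the largest one.

\begin{theorem}\label{thm:cascade}
Under Assumption~\ref{as:D}, for all $\bu_1,\dots,\bu_T\in\cX$,
Algorithm~\ref{alg:cascade} satisfies
\begin{align}
  R_T&\le\frac{Q_T}{\eta_k}+4\eta_kA_T\qquad\text{for every }k=1,\dots,N,
  \label{eq:all}\\
  R_T&\le\frac{Q_T}{\eta_1}+4\eta_1A_T-\frac{S_T}{24\eta_1}.
  \label{eq:first}
\end{align}
\end{theorem}

\section{Best-of-Both-Worlds Bound}
The two inequalities of Theorem~\ref{thm:cascade} have separate roles.
Inequality~\eqref{eq:first} bounds $A_T$ in terms of $V_T$ and also in terms of
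$F_T$. Inequality~\eqref{eq:all} then lets us choose the step size in hindsight.
Appendix~\ref{app:main} carries out these two steps and proves the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:G}--\ref{as:pos}, run Algorithm~\ref{alg:cascade} with
$\eta_1=1/(128L)$ and with the least $N\ge1$ for which $\eta_N\le D/(4G\sqrt T)$.
Then, for \emph{every} sequence $\bu_1,\dots,\bu_T\in\cX$,
\begin{align*}
  \sum_{t=1}^Tf_t(\bx_t)-\sum_{t=1}^Tf_t(\bu_t)
  &\le16\sqrt{\big(G^2+1024L^2Q_T+\min\{V_T,8LF_T\}\big)Q_T}\\
  &=\cO\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big).
\end{align*}
Without Assumption~\ref{as:pos}, the same bound holds with $V_T$ in place of the
minimum.
\end{theorem}

\begin{remark}
The constant in $\cO(\cdot)$ depends on $G,D,L$ only. There are $N=\cO(\log T)$
layers, and all parameters are fixed before the first round. In particular, no
knowledge of $V_T$, $F_T$ or $P_T$ is assumed, and no doubling trick is involved.
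\end{remark}

\section{Conclusion}
We have derived the best-of-both-worlds dynamic regret bound for convex and smooth
losses from a single inequality for constant-step optimistic gradient descent. When
the learners are connected in series, in decreasing order of step size, a geometric
sum replaces the meta-algorithm and its tuning, and the Cauchy--Schwarz inequality
replaces the correction terms. We leave open whether the same arrangement
simplifies other online ensembles, such as those that adapt to unknown curvature.

\appendix

\section{Proof of the Bounds for All Step Sizes}\label{app:cascade}
We analyze one layer and then add up the layers.

\subsection{Analysis of Layer-Algorithm (Optimistic OGD)}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
If $\bp=\Pi_\cK[\bq-\eta\bv]$ and $\bc\in\cK$, then
$\inner{\bq-\eta\bv-\bp}{\bc-\bp}\le0$, which rearranges to
$2\eta\inner{\bv}{\bp-\bc}\le\norm{\bq-\bc}^2-\norm{\bp-\bc}^2-\norm{\bp-\bq}^2$.
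Applied to the two projections in~\eqref{eq:oogd}, this gives the first two lines
below. The third is Young's inequality.
\begin{align*}
  2\eta\inner{\bl_t}{\wh_{t+1}-\bc_t}
   &\le\norm{\wh_t-\bc_t}^2-\norm{\wh_{t+1}-\bc_t}^2-\norm{\wh_{t+1}-\wh_t}^2,\\
  2\eta\inner{\bh_t}{\bw_t-\wh_{t+1}}
   &\le\norm{\wh_{t+1}-\wh_t}^2-\norm{\bw_t-\wh_{t+1}}^2-\norm{\bw_t-\wh_t}^2,\\
  2\eta\inner{\bl_t-\bh_t}{\bw_t-\wh_{t+1}}
   &\le2\eta^2\norm{\bl_t-\bh_t}^2+\tfrac12\norm{\bw_t-\wh_{t+1}}^2 .
\end{align*}
Adding the three lines,
\begin{align*}
  2\eta\inner{\bl_t}{\bw_t-\bc_t}
  \le{}&\norm{\wh_t-\bc_t}^2-\norm{\wh_{t+1}-\bc_t}^2+2\eta^2\norm{\bl_t-\bh_t}^2\\
  &-\norm{\bw_t-\wh_t}^2-\tfrac12\norm{\bw_t-\wh_{t+1}}^2 .
\end{align*}
Sum over $t$ and divide by $2\eta$. The claim follows because $\wh_1=\zero$ and,
for $t\ge2$,
\begin{align*}
  \norm{\wh_t-\bc_t}^2-\norm{\wh_t-\bc_{t-1}}^2&\le2\Delta\norm{\bc_t-\bc_{t-1}},\\
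  \norm{\bw_t-\wh_t}^2+\tfrac12\norm{\bw_{t-1}-\wh_t}^2
   &\ge\tfrac13\norm{\bw_t-\bw_{t-1}}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Analysis of the Cascade}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
By~\eqref{eq:layer}, every $\bx_{t,i}$ lies in $\cX$. Layer $i$
performs~\eqref{eq:oogd} with $\bl_{t,i}=B_{t,i}^\top\bg_t$ and
$\bh_{t,i}=B_{t,i}^\top\bg_{t-1}$, so
$\sum_t\norm{\bl_{t,i}-\bh_{t,i}}^2\le2A_T$.

Fix $k$. We have $B_{t,i}\bw_{t,i}=\bx_{t,i}-\bx_{t,i-1}$ and
$B_{t,k}(\bu_t,D)=\bu_t-\bx_{t,k-1}$. Together with convexity, this gives
\[
  f_t(\bx_t)-f_t(\bu_t)\le\inner{\bg_t}{\bx_t-\bu_t}
  =\underbrace{\inner{\bl_{t,k}}{\bw_{t,k}-(\bu_t,D)}}_{\inner{\bg_t}{\bx_{t,k}-\bu_t}}
  +\sum_{i>k}\underbrace{\inner{\bl_{t,i}}{\bw_{t,i}-\zero}}_{\inner{\bg_t}{\bx_{t,i}-\bx_{t,i-1}}} .
\]
Sum over $t$ and apply Theorem~\ref{thm:layer} with $\Delta=\sqrt2D$, using the
comparators $(\bu_t,D)$ in layer $k$ and $\zero$ in the layers $i>k$. Its first two
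terms total at most $(D^2+\sqrt2DP_T)/\eta_k\le Q_T/\eta_k$ in layer $k$, and they
vanish in the later layers. Writing $\delta_{t,i}=\norm{\bw_{t,i}-\bw_{t-1,i}}$ and
using $\sum_{i\ge k}\eta_i\le2\eta_k$, we get
\begin{equation}\label{eq:sum}
  R_T\le\frac{Q_T}{\eta_k}+4\eta_kA_T
  -\sum_{t=2}^T\sum_{i\ge k}\frac{\delta_{t,i}^2}{6\eta_i},
\end{equation}
which implies~\eqref{eq:all}.

The map in~\eqref{eq:layer} is $1$-Lipschitz in $\by$ and $\sqrt2$-Lipschitz in
$\bw$, so
\begin{equation}\label{eq:move}
  \norm{\bx_{t,i}-\bx_{t-1,i}}\le\norm{\bx_{t,i-1}-\bx_{t-1,i-1}}+\sqrt2\,\delta_{t,i}.
\end{equation}
Summing over $i$ and applying the Cauchy--Schwarz inequality,
\[
  \norm{\bx_t-\bx_{t-1}}^2\le2\Big(\sum_{i=1}^N\delta_{t,i}\Big)^2
  \le2\sum_{i=1}^N\eta_i\cdot\sum_{i=1}^N\frac{\delta_{t,i}^2}{\eta_i}
  \le4\eta_1\sum_{i=1}^N\frac{\delta_{t,i}^2}{\eta_i}.
\]
Hence~\eqref{eq:sum} with $k=1$ implies~\eqref{eq:first}.
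\end{proof}

\section{Proof of Best-of-Both-Worlds Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $R_T\ge0$, since otherwise there is nothing to prove.

\smallskip\noindent\textbf{Upper bound on $A_T$.}
Put $E=Q_T+4\eta_1^2A_T$. Inequality~\eqref{eq:first} reads
$\eta_1R_T+S_T/24\le E$, so $S_T\le24E$ and $R_T\le128LE$. Inserting
$\nabla f_{t-1}(\bx_t)$ between $\bg_t$ and $\bg_{t-1}$ for $t\ge2$ gives
\[
  A_T\le G^2+2V_T+2L^2S_T\le G^2+2V_T+48L^2E .
\]
By~\eqref{eq:self}, which is our only use of Assumption~\ref{as:pos}, we also have
\[
  A_T\le4\sum_{t=1}^T\norm{\bg_t}^2\le16L(F_T+R_T)\le16LF_T+2048L^2E .
\]
The choice $\eta_1=1/(128L)$ makes $2048L^2E=2048L^2Q_T+A_T/2$. Moving $A_T/2$ to
the left side,
\begin{equation}\label{eq:A}
  A_T\le4\big(G^2+1024L^2Q_T+\min\{V_T,8LF_T\}\big).
\end{equation}

\smallskip\noindent\textbf{Upper bound on $R_T$.}
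Since $A_T\le4G^2T$, the choice of $N$ ensures $4\eta_N^2A_T\le D^2\le Q_T$. Let
$k$ be the least index with $4\eta_k^2A_T\le Q_T$. Then~\eqref{eq:all} gives
$R_T\le2Q_T/\eta_k$. Either $k=1$ and $1/\eta_k=128L$, or
$4(2\eta_k)^2A_T>Q_T$ and $1/\eta_k<4\sqrt{A_T/Q_T}$. Therefore
\[
  R_T\le\max\big\{256LQ_T,\ 8\sqrt{A_TQ_T}\big\},
\]
and~\eqref{eq:A} finishes the proof.
\end{proof}

\section{A Variant without Cone Projections}\label{app:variant}
This appendix is not needed for Theorem~\ref{thm:main}. It shows that projections
onto $\cX$ suffice, if one accepts a correction term in the style of
\citet{swordpp}.

Write $\by_t=\bx_{t,i-1}$, and replace layer $i$ by two copies of~\eqref{eq:oogd}
with step size $\eta_i$. The first runs on $\cX$ with loss $\bg_t$ and hint
$\bg_{t-1}$, and outputs $\bz_t$. Let $r_1=0$ and
$r_t=\norm{\bz_t-\bz_{t-1}}^2/(6\eta_i)$ for $t\ge2$. The second runs on $[0,D]$
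with loss $(\inner{\bg_t}{\bz_t-\by_t}+r_t)/D$ and hint
$(\inner{\bg_{t-1}}{\bz_t-\by_t}+r_t)/D$, and we call its output $Da_t$. The layer
returns $\bx_{t,i}=(1-a_t)\by_t+a_t\bz_t$. In each copy, the squared hint errors
sum to at most $A_T$.

Redefine $\delta_{t,i}^2=a_t\norm{\bz_t-\bz_{t-1}}^2+D^2(a_t-a_{t-1})^2$.
Theorem~\ref{thm:layer} for the second copy with comparator $0$ gives
\[
  \sum_{t=1}^T\inner{\bg_t}{\bx_{t,i}-\bx_{t,i-1}}
  \le\eta_iA_T-\sum_{t=2}^T\frac{\delta_{t,i}^2}{6\eta_i}.
\]
Adding instead its bounds for the second copy with comparator $D$ and for the first
copy with comparators $\bu_t$ gives
\[
  \sum_{t=1}^T\inner{\bg_t}{\bx_{t,i}-\bu_t}
  \le\frac{Q_T}{\eta_i}+2\eta_iA_T-\sum_{t=2}^T\frac{\delta_{t,i}^2}{6\eta_i}.
\]
The former inequality for $i>k$ and the latter for $i=k$ imply~\eqref{eq:sum}.
Finally,
\[
  \bx_{t,i}-\bx_{t-1,i}
  =(1-a_t)(\by_t-\by_{t-1})+a_t(\bz_t-\bz_{t-1})+(a_t-a_{t-1})(\bz_{t-1}-\by_{t-1})
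\]
implies~\eqref{eq:move}. The rest of the argument is unchanged, so
Theorems~\ref{thm:cascade} and~\ref{thm:main} hold for this variant with the same
constants.

\end{document}
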